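# Comparison with Independent Samples and the Rate of Strong Consistency of the Nearest Neighbor Density Estimator for Reverse Regular Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X_1,\dots,X_n$ are reverse regular (RR₂), that is, pairwise negatively dependent conditionally on every box. This class contains the multinomial laws and all Gaussian vectors with nonpositive correlations. For arbitrary integrable functions $g_i$ with values in a separable Banach space, we prove that the centered sum of the $g_i(X_i)$ is dominated in convex order by a universal multiple of the symmetrized independent sum. No monotonicity, stationarity or mixing is assumed. We deduce a Hölder inequality whose exponent does not depend on $n$. For an RR₂ sequence with a common density, Yu's nearest neighbor estimator, suitably tuned, attains the almost sure rate $(\ln\ln n/n)^{1/3}$ where the density is positive and Lipschitz. The comparison and the Hölder inequality fail under ordinary negative dependence, even when negative association and negative regression both hold.

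## 1. Introduction and Lemmas

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics of a sample with density $f$, and let $k$ be the number of observations not exceeding $x$. The estimator of Yu [1] uses $m_n$ neighbors on each side of $x$:

$$
f_n(x)=\frac{2m_n}{n\,(X_{(k+m_n)}-X_{(k-m_n+1)})}\quad\text{if } m_n\le k\le n-m_n, \tag{1.1}
$$

and $f_n(x)=0$ otherwise. Zeng and Wu [2] studied it for negatively dependent samples and Lipschitz $f$. Their conditions give rates slower than $(\ln n/n)^{1/4}$, whereas the exponent for independent samples is $1/3$. The loss arises because negative dependence is preserved by monotone functions, and the indicator of an interval is not monotone. Kernels, wavelets and most other function classes present the same obstacle. The underlying question is therefore whether a classical form of negative dependence makes a sample as good as an independent one for *all* functions.

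Several partial answers are known. Hoeffding [3] proved a convex comparison for sampling without replacement. Shao [4] proved one for real sums of negatively associated variables, which applies to functions that are all monotone in the same direction. Concentration of nonmonotone functions of *binary* variables is treated by Garbe and Vondrák [5] and by Adamczak and Polaczyk [6]. Carlen, Lieb and Loss [7] found a Hölder inequality with exponent 2 on the sphere, and Caputo and Salez [8] derive inequalities of that kind from contractive couplings. For nearest neighbor estimators under wider dependence conditions, see Wang and Wu [9].

We answer the question for the reverse regularity condition of Block, Savits and Shaked [10]. Related conditions on densities are due to Ebrahimi and Ghosh [11] and Karlin and Rinott [12]. To our knowledge, no comparison for arbitrary vector-valued functions was known for this class. The main new step is Lemma 1.7. It finds, in every possible outcome, a fixed proportion of the coordinates that are as spread out as independent ones, up to a constant factor per coordinate.

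**Definition 1.1.** The variables $X_1,\dots,X_n$ are *negatively dependent* (ND) if, for all real $x_i$,

$$
P\Big(\bigcap_i\{X_i\le x_i\}\Big)\le\prod_iP(X_i\le x_i),\qquad
P\Big(\bigcap_i\{X_i> x_i\}\Big)\le\prod_iP(X_i> x_i). \tag{1.2}
$$

They are *negatively associated* (NA) if bounded increasing functions of disjoint groups of coordinates have nonpositive covariance. They are *negatively regression dependent* (NRD) if, for disjoint $I,J$, the law of $X_I$ given $X_J=x_J$ is stochastically decreasing in $x_J$.

A *box event* restricts each coordinate to an interval, which may be a point, a half-line or $\mathbb R$. For intervals, $I<I'$ means that every point of $I$ is below every point of $I'$.

**Definition 1.2** (see [10]). The variables $X_1,\dots,X_n$ are *reverse regular of order two in pairs* (RR₂) if

$$
\begin{aligned}
&P(X_i\in I,X_j\in J,H)\,P(X_i\in I',X_j\in J',H)\\
&\qquad\le P(X_i\in I,X_j\in J',H)\,P(X_i\in I',X_j\in J,H)
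\end{aligned}\tag{1.3}
$$

for all $i\ne j$, all intervals $I<I'$ and $J<J'$, and all box events $H$ in the other coordinates. A sequence is RR₂ if all its finite subfamilies are.

For adjacent intervals, (1.3) says that every pair is ND conditionally on every box. This is equivalent to the general case: in each coordinate in turn, pass through the interval lying between the two given ones, or absorb it if it has no mass.

The RR₂ property implies ND [10]. Directly from (1.3), it is preserved by taking subfamilies, conditioning on a box, applying nondecreasing maps to the coordinates, changing all signs, and joining independent families. It holds for independent log-concave variables conditioned on their sum [10]. This covers the multinomial and multivariate hypergeometric laws and the Dirichlet laws with parameters at least 1. The next lemma supplies stationary examples with any prescribed marginal.

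**Lemma 1.3.** *A Gaussian vector with nonpositive correlations is RR₂.*

*Proof.* First let the vector be centered and nondegenerate. Tilt its law by $\exp(-\sum_kV_k(x_k))$, where the $V_k\ge0$ are smooth and convex with bounded first and second derivatives. We show by induction on $n$ that the log-density of every pair has a nonpositive mixed derivative. This is clear for $n=2$.

For $n>2$, under the original law write $(X_k)_{k\ge3}=B(X_1,X_2)^{\mathsf T}+Y$, with $Y$ independent of $(X_1,X_2)$. The inverse covariance matrix of $(X_1,X_2)$ has nonnegative entries. Hence $B$ has nonpositive entries and $Y$ has nonpositive correlations. The tilted density of $(X_1,X_2)$ is proportional to its Gaussian density times $e^{-V_1(x_1)-V_2(x_2)-Q(Bx)}$, where

$$
Q(m)=-\ln \mathbb E\exp\Big(-\sum_{k\ge3}V_k(m_k+Y_k)\Big).
$$

Prékopa's theorem gives $\partial_k^2Q\ge0$. For $k\ne l$, the derivative $\partial_k\partial_lQ$ is minus the covariance of $V_k'$ and $V_l'$ under the tilted law of $Y$. It is nonnegative, because by induction that pair is ND. Thus $\partial_1\partial_2[Q(Bx)]\ge0$, which completes the induction.

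Integrate over the intervals in (1.3), and let the $e^{-V_k}$ tend to indicators of intervals. This proves (1.3). For a singular covariance matrix, discard constant coordinates, add a small multiple of the identity, and pass to the limit. □

We quote two results. Throughout, $L$ is a universal constant that may change from line to line, and the $\varepsilon_i$ are independent symmetric signs, independent of everything else. For a pseudometric $d$ on a finite set $T$, put

$$
\gamma_\alpha(T,d)=\inf\max_{t\in T}\sum_{k\ge0}2^{k/\alpha}\operatorname{diam}A_k(t).
$$

The infimum is over refining sequences of partitions with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(t)$ is the cell containing $t$.

**Lemma 1.4** (see [13, Theorem 4.5.13 and Section 11.10]). *Let $T$ be finite.*

*(a) If a centered process satisfies*

$$
P(|Y_s-Y_t|\ge u)\le2\exp\big(-\min\{u^2/d(s,t)^2,\ u/d'(s,t)\}\big)
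$$

*for all $s,t\in T$ and $u>0$, then $\mathbb E\max_{s,t}|Y_s-Y_t|\le L(\gamma_2(T,d)+\gamma_1(T,d'))$.*

*(b) Let $Z_1,\dots,Z_n$ be independent bounded random functions on $T$, and put $M=\mathbb E\max_t\sum_i\varepsilon_iZ_i(t)$. There is a decomposition $Z_i=Z_i^1+Z_i^2$ such that*

$$
\gamma_2(T,d_2)+\gamma_1(T,d_\infty)\le LM,\qquad \mathbb E\max_t\sum_i|Z_i^2(t)|\le LM,
$$

*where $d_2(s,t)^2=\sum_i\mathbb E|Z_i^1(s)-Z_i^1(t)|^2$ and $d_\infty(s,t)=\max_i\|Z_i^1(s)-Z_i^1(t)\|_\infty$.*

Part (b) is the decomposition theorem for random series. It rests on the work of Bednorz and Latała [14] and Bednorz and Martynek [15].

**Lemma 1.5** (see [16, Theorem 1.14], with $\delta=1/2$ and $\theta\to0$). *Let $\pi$ be a law on the subsets of a finite set whose support is closed under taking subsets. Suppose that, for every $a$ in the support and every real function $\phi$,*

$$
\sum_{e\ne e'}\frac{\pi(a\cup\{e,e'\})}{\pi(a)}\phi(e)\phi(e')-\Big(\sum_e\frac{\pi(a\cup\{e\})}{\pi(a)}\phi(e)\Big)^2\le\frac12\sum_e\frac{\pi(a\cup\{e\})}{\pi(a)}\phi(e)^2, \tag{1.4}
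$$

*where $e,e'\notin a$. Then $\operatorname{Var}_\pi\sum_{e\in a}\phi(e)\le2\,\mathbb E_\pi\sum_{e\in a}\phi(e)^2$ for every $\phi$.*

In the rest of this section, $X=(X_1,\dots,X_n)$ is RR₂ and takes finitely many values. We write $\mu_S(x)=P(X_i=x_i,\ i\in S)$ and $\mu_i(y)=P(X_i=y)$. The vector $X^*$ has independent coordinates with the same marginals.

**Lemma 1.6.** *Let $H$ be a box event not involving $X_i$. Obtain $H^+$ by shrinking each of its intervals to an upper segment, and $H^-$ by shrinking each to a lower segment. If $I<I'$ and both conditioning events below have positive probability, then*

$$
\begin{aligned}
P(H^+\mid H,X_i\in I')&\le P(H^+\mid H,X_i\in I),\\
P(H^-\mid H,X_i\in I)&\le P(H^-\mid H,X_i\in I').
\end{aligned}\tag{1.5}
$$

*Proof.* When only one interval is shrunk, this is (1.3). In general we may assume that the left side is positive. Shrink the intervals one at a time and multiply the inequalities. Each factor on the right is at least the corresponding positive factor on the left, so every successive conditioning is legitimate. □

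**Lemma 1.7.** *Let $P(X=x)>0$ and $w_1,\dots,w_n\ge0$. There is a set $G\subset\{1,\dots,n\}$ such that*

$$
\sum_{i\in G}w_i\ge\frac1{36}\sum_{i=1}^nw_i,\qquad
\mu_S(x)\le e^{9|S|}\prod_{i\in S}\mu_i(x_i)\quad\text{for all }S\subset G. \tag{1.6}
$$

*Proof.* For each $i$, one of $P(X_i<x_i)$, $P(X_i=x_i)$, $P(X_i>x_i)$ is at least $1/3$. One of the three resulting index sets, say $V$, carries at least a third of the weight. If it is the second, take $G=V$. The third case reduces to the first by changing all signs. We may therefore assume

$$
0<q_i:=P(X_i\ge x_i)\le 2/3\qquad(i\in V).
$$

For $S\subset V$, define

$$
\rho(S)=P(X_j<x_j,\ j\in S),\qquad h(S)=-\ln\rho(S),\qquad
\Lambda(S)=\int_0^\infty h(\{i\in S:1/q_i>s\})\,ds.
$$

On the subsets of any set with positive $\rho$, the function $h$ is finite and increasing. It is also supermodular, because every pair is ND given $\{X_j<x_j,\ j\in S\}$. Hence $\Lambda$ has the same properties, and $\Lambda(\emptyset)=0$.

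*Step 1: a pointwise bound.* Let $i\notin S$ and $\rho(S\cup\{i\})>0$. Apply Lemma 1.6 with $I=(-\infty,x_i)$, $I'=\{x_i\}$ and

$$
H=\{X_S\le x_S\},\qquad H^+=\{X_S=x_S\},\qquad H^-=\{X_S<x_S\},
$$

where the inequalities hold in every coordinate. Multiplying the two inequalities in (1.5) gives

$$
\mu_{S\cup\{i\}}(x)\,\rho(S\cup\{i\})\le P(H^+,X_i<x_i)\,P(H^-,X_i=x_i)\le\mu_S(x)\,P(H^-,X_i=x_i).
$$

Lemma 1.6, now with $H$ the whole space, also gives

$$
P(H^-\mid X_i=x_i)\le P(H^-\mid X_i\ge x_i)=\frac{\rho(S)-\rho(S\cup\{i\})}{q_i}.
$$

Put $\ell=h(S\cup\{i\})-h(S)$. These two bounds and Bernoulli's inequality yield

$$
\frac{\mu_{S\cup\{i\}}(x)}{\mu_S(x)\mu_i(x_i)}\le\frac{e^\ell-1}{q_i}\le e^{\ell/q_i}.
$$

Build up $S$ by adding its elements in order of increasing $q_i$. The exponents then add up to $\Lambda(S)$, so

$$
\mu_S(x)\le e^{\Lambda(S)}\prod_{i\in S}\mu_i(x_i)\qquad\text{whenever }\rho(S)>0. \tag{1.7}
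$$

*Step 2: a random set on which $\Lambda$ is small.* Let $X'$ be a copy of $X$, put $B=\{i\in V:X_i'<x_i\}$, and let $A$ be a uniformly chosen subset of $B$. Then $\rho(A)>0$ almost surely, and $P(i\in A)\ge1/6$ for $i\in V$. For fixed $J\subset V$,

$$
\mathbb E\,\frac{2^{-|J\setminus B|}}{\rho(A\cap J)}
=2^{-|J|}\sum_{S\subset J,\ \rho(S)>0}\frac{P(S\subset B)}{\rho(S)}\le1.
$$

Jensen's inequality gives $\mathbb Eh(A\cap J)\le\ln2\sum_{i\in J}q_i$. Apply this to $\{i\in J:1/q_i>s\}$ and integrate in $s$ to obtain

$$
\mathbb E\Lambda(A\cap J)\le|J|\ln2. \tag{1.8}
$$

*Step 3: greedy selection.* Put $\Gamma(S)=\Lambda(S)-9|S|$, and order $V$ by decreasing weight. Starting from $G=\emptyset$, scan $A$ in this order. Add an element to $G$ if all subsets of the enlarged set satisfy $\Gamma\le0$, and reject it otherwise. By (1.7), the final set $G$ satisfies the second part of (1.6).

Let $J$ be an initial segment of $V$, with rejected elements $i_1,\dots,i_r$ in order. For each $k$ there is a set $S_k$, consisting of $i_k$ and previously accepted elements, with $\Gamma(S_k)>0$. Put $U_k=S_1\cup\dots\cup S_k$ and $U_0=\emptyset$. Since $U_{k-1}\cap S_k\subset G$, supermodularity gives

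$$
\Gamma(U_k)\ge\Gamma(U_{k-1})+\Gamma(S_k)-\Gamma(U_{k-1}\cap S_k)\ge\Gamma(U_{k-1}).
$$

Thus $9r\le9|U_r|\le\Lambda(U_r)\le\Lambda(A\cap J)$. By (1.8),

$$
\mathbb E|G\cap J|\ge\Big(\frac16-\frac{\ln2}9\Big)|J|\ge\frac{|J|}{12}.
$$

Take $J=\{i\in V:w_i>s\}$ and integrate in $s$. We get $\mathbb E\sum_{G}w_i\ge\frac1{12}\sum_Vw_i$, so some realization of $G$ satisfies (1.6). □

The bound (1.6) is a spread condition of the kind used for selector processes; compare Park and Pham [17]. The vanishing kernel in the next proof is adapted from Li's argument [18] for spread measures on the Boolean lattice.

**Lemma 1.8.** *Let $W(y)=\max_{t\in T}\sum_ig_{t,i}(y_i)$, where $T$ is finite and all $g_{t,i}\ge0$. With $K=144e^9$,*

$$
P(W(X)>s)\le K\,P(W(X^*)>s/K)\qquad(s>0). \tag{1.9}
$$

*Proof.* Put $D=\{y:W(y)\le s/K\}$ and $\delta=P(X^*\notin D)$. We may assume $\delta\le1/2$. For each possible outcome $x$, fix a maximizing $t$, put $w_i(x)=g_{t,i}(x_i)$, and take $G(x)$ from Lemma 1.7. Form $R$ by retaining each element of $G(X)$ independently with probability $\eta=e^{-9}$. Then, for all $S$ and $y$,

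$$
P(S\subset R,\ X_S=y_S)\le\prod_{i\in S}\mu_i(y_i). \tag{1.10}
$$

Indeed, the left side is at most $\eta^{|S|}\mu_S(y)$, and (1.6) applies whenever it is nonzero.

Call $(x,R)$ *covered* if there are $y,z\in D$ with $x_i\in\{y_i,z_i\}$ for all $i\in R$. In that case $\sum_Rw_i(x)\le2s/K$.

Let $Y,Z$ be independent copies of $X^*$. Set $\chi_i(a,b)=\mathbf 1_{\{a=b\}}/\mu_i(a)-1$ and

$$
\psi_S(x)=\mathbb E\Big[\mathbf 1_D(Y)\prod_{i\in S}\chi_i(x_i,Y_i)\Big].
$$

These are the orthogonal Hoeffding components of $\mathbf 1_D$. Hence $\psi_\emptyset=1-\delta$ and $\sum_{S\ne\emptyset}\mathbb E\psi_S(X^*)^2=\delta(1-\delta)$.

The factor $1-\chi_i(x_i,Y_i)\chi_i(x_i,Z_i)$ vanishes when $x_i\notin\{Y_i,Z_i\}$. Therefore, if $(x,R)$ is not covered,

$$
0=\mathbb E\Big[\mathbf 1_D(Y)\mathbf 1_D(Z)\prod_{i\in R}\big(1-\chi_i(x_i,Y_i)\chi_i(x_i,Z_i)\big)\Big]=\sum_{S\subset R}(-1)^{|S|}\psi_S(x)^2.
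$$

It follows that $(1-\delta)^2\le\sum_{\emptyset\ne S\subset R}\psi_S(x)^2$. By Markov's inequality and (1.10),

$$
P\big((X,R)\text{ is not covered}\big)\le\frac{\delta(1-\delta)}{(1-\delta)^2}\le2\delta.
$$

Now fix $X=x$ with $W(x)>s$. The ratio $\sum_Rw_i/\sum_{G(x)}w_i$ lies in $[0,1]$ and has mean $\eta$, so it is at least $\eta/2$ with probability at least $\eta/2$. On that event $\sum_Rw_i>\eta s/72=2s/K$, and $(x,R)$ is not covered. Thus $(\eta/2)P(W(X)>s)\le2\delta$, which proves (1.9). □

Our last tool is a scalar Bernstein bound. Chernoff bounds under spectral hypotheses are studied in [19, 20]. The use of the monotone cone below is a Perron–Frobenius argument, as in Schriever's work on bivariate tables [21].

**Lemma 1.9.** *Suppose that $\mathbb Eg_i(X_i)=0$, $|g_i|\le b$ and $\sum_i\mathbb Eg_i(X_i)^2\le\sigma^2$. Then*

$$
P\Big(\Big|\sum_ig_i(X_i)\Big|\ge s\Big)\le2\exp\Big(-\min\Big\{\frac{s^2}{80\sigma^2},\frac s{20b}\Big\}\Big). \tag{1.11}
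$$

*Proof.* On the direct sum of the spaces of centered functions in $L^2(\mu_i)$, define the self-adjoint operator

$$
(\mathsf Au)_i=-\sum_{j\ne i}\mathbb E[u_j(X_j)\mid X_i].
$$

Since $\operatorname{Var}\sum_iu_i(X_i)=\langle u,u-\mathsf Au\rangle\ge0$, its eigenvalues are at most 1. By Lemma 1.6, it preserves the cone of tuples of nondecreasing functions. For $u$ in this cone, Chebyshev's association inequality gives $\langle \mathsf A^ku,u\rangle\ge0$ for every $k$. Large odd values of $k$ show that $u$ has no component at an eigenvalue below $-1$. The cone spans the space, so there is no such eigenvalue. Hence, for arbitrary $u_i$,

$$
\operatorname{Var}\sum_iu_i(X_i)\le2\sum_i\operatorname{Var}u_i(X_i). \tag{1.12}
$$

This remains true after conditioning on the values of any coordinates.

For $|\lambda|\le1/(10b)$, let $P_\lambda$ be the law tilted by $\exp(\lambda\sum_i g_i(X_i))$. Define $w_i$ by $1+w_i=\frac43e^{\lambda g_i}$. Then $0<w_i\le1/2$ and $\vartheta_i:=w_i/(1+w_i)\ge1/6$. Draw $X$ from $P_\lambda$ and retain each pair $(i,X_i)$ independently with probability $\vartheta_i(X_i)$. The retained set has law

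$$
\pi(\{(i,x_i):i\in S\})\ \propto\ \mu_S(x)\prod_{i\in S}w_i(x_i).
$$

We check (1.4) at $a=\{(i,x_i):i\in S\}$. Put $u_i=w_i(X_i)\phi(i,X_i)$ for $i\notin S$, and let the subscript $a$ denote the original law conditioned on $X_S=x_S$. By (1.12), the left side of (1.4) is

$$
\operatorname{Var}_a\sum_iu_i-\sum_i\mathbb E_au_i^2\le\sum_i\mathbb E_au_i^2\le\frac12\sum_i\mathbb E_a\big[w_i(X_i)\phi(i,X_i)^2\big],
$$

as required. Apply Lemma 1.5 with $\phi(i,\cdot)=v_i/\vartheta_i$. Taking a conditional expectation given $X$ does not increase variance, so

$$
\operatorname{Var}_\lambda\sum_iv_i(X_i)\le12\sum_i\mathbb E_\lambda v_i(X_i)^2\qquad\text{for all }v_i. \tag{1.13}
$$

Put $\Psi(\lambda)=\ln\mathbb E\exp(\lambda\sum_i g_i)$ and $V(\lambda)=\sum_i\mathbb E_\lambda g_i^2$. By (1.13) and the Cauchy–Schwarz inequality,

$$
\Psi''\le12V,\qquad |V'|=\Big|\operatorname{Cov}_\lambda\Big(\sum_ig_i^2,\sum_ig_i\Big)\Big|\le12bV.
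$$

Thus $V\le e^{1.2}\sigma^2$ and $\Psi(\lambda)\le20\lambda^2\sigma^2$ for $|\lambda|\le1/(10b)$. Markov's inequality with $|\lambda|=\min\{s/(40\sigma^2),1/(10b)\}$ gives (1.11). □

## 2. Main Results

The $X_i$ are now arbitrary real random variables, and the $X_i^*$ are independent variables with the same marginal laws. The marginals need not be equal, except in Theorem 2.4.

**Theorem 2.1.** *There is a universal constant $C$ with the following property. Let $X_1,\dots,X_n$ be RR₂. Let $g_1,\dots,g_n$ be Borel maps into a separable Banach space, with $\mathbb E\|g_i(X_i)\|<\infty$, and put $\bar g_i=g_i-\mathbb Eg_i(X_i)$. For every continuous convex function $\Phi$,*

$$
\mathbb E\Phi\Big(\sum_{i=1}^n\bar g_i(X_i)\Big)\le\mathbb E\Phi\Big(C\sum_{i=1}^n\varepsilon_ig_i(X_i^*)\Big). \tag{2.1}
$$

*If $\Phi$ is also even, then*

$$
\mathbb E\Phi\Big(\sum_{i=1}^n\bar g_i(X_i)\Big)\le\mathbb E\Phi\Big(2C\sum_{i=1}^n\bar g_i(X_i^*)\Big). \tag{2.2}
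$$

Thus upper bounds on moments and exponential moments of norms of centered independent sums carry over to RR₂ variables, with the sum scaled by $2C$. This includes sums of matrices, maxima of partial sums, and empirical processes over any countable class. Almost sure rates carry over as well.

**Theorem 2.2.** *Let $\{X_n:n\ge1\}$ be RR₂. For each $n$, let $\mathcal G_n$ be a countable class of real Borel functions integrable under every marginal. Put*

$$
R_n=\sup_{g\in\mathcal G_n}\Big|\sum_{i=1}^n\big(g(X_i)-\mathbb Eg(X_i)\big)\Big|,
$$

*and define $R_n^*$ in the same way from the $X_i^*$. If $\mathbb E\sup_nR_n^*<\infty$ and $\limsup_nR_n^*\le c$ a.s. for a constant $c$, then $\limsup_nR_n\le2Cc$ a.s.*

**Theorem 2.3.** *There is a universal $p<\infty$ such that, for all RR₂ variables $X_1,\dots,X_n$ and Borel functions $h_i\ge0$,*

$$
\mathbb E\prod_{i=1}^nh_i(X_i)\le\prod_{i=1}^n\big(\mathbb Eh_i(X_i)^p\big)^{1/p}. \tag{2.3}
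$$

In particular, (1.2) extends from half-lines to arbitrary Borel sets, with the right side raised to the power $1/p$. The pair $(X,-X)$ shows that $p\ge2$. We do not determine the best values of $C$ and $p$.

**Theorem 2.4.** *Let $\{X_n:n\ge1\}$ be RR₂ with common distribution function $F$ and density $f$. Let $m_n$ be nondecreasing, with $m_{2n}=O(m_n)$ and $m_n/n\to0$.*

*(a) If $m_n/\ln\ln n\to\infty$ and $F'(x)=f(x)>0$, then $f_n(x)\to f(x)$ a.s. If, in addition, $f$ satisfies a local Lipschitz condition at $x$, then*

$$
|f_n(x)-f(x)|=O\Big(\frac{m_n}n+\sqrt{\frac{\ln\ln n}{m_n}}\Big)\quad\text{a.s.} \tag{2.4}
$$

*(b) If $m_n/\ln n\to\infty$ and $f$ is positive and Lipschitz on a neighborhood of a compact interval $\mathcal K$, then*

$$
\sup_{x\in\mathcal K}|f_n(x)-f(x)|=O\Big(\frac{m_n}n+\sqrt{\frac{\ln n}{m_n}}\Big)\quad\text{a.s.} \tag{2.5}
$$

Balancing the terms gives $(\ln\ln n/n)^{1/3}$ and $(\ln n/n)^{1/3}$, the orders for independent data. The dependence hypothesis is stronger than that of [2]. The next result shows that Theorems 2.1 and 2.3 do require more than ND, since NA implies ND.

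**Theorem 2.5.** *For every $n\ge2$ and $0<K<n$, there is an exchangeable vector of length $n$, both NA and NRD, for which (2.1) fails with $C=K$ and (2.3) fails with $p=K$.*

*Proof of Theorem 2.1.* First let $X$ take finitely many values. For a finite set $T$ and real functions $g_{t,i}$, write

$$
Y_t=\sum_i\big(g_{t,i}(X_i)-\mathbb Eg_{t,i}(X_i)\big),\qquad Y_t^*=\sum_i\varepsilon_ig_{t,i}(X_i^*),\qquad M=\mathbb E\max_tY_t^*.
$$

*Step 1.* We show that, for a universal $C$ and every $t_0\in T$,

$$
P\Big(\max_t|Y_t-Y_{t_0}|>CM\Big)\le\frac12. \tag{2.6}
$$

Subtracting $g_{t_0,i}$ from every $g_{t,i}$ does not change $M$. We may thus assume $g_{t_0,i}=0$. By symmetry, $\mathbb E\max_t|Y_t^*|\le2M$, and we may assume $M>0$.

Apply Lemma 1.4(b) to $Z_i(t)=g_{t,i}(X_i^*)$. Set

$$
u_{t,i}(y)=\mathbb E[Z_i^1(t)-Z_i^1(t_0)\mid X_i^*=y]-\mathbb E[Z_i^1(t)-Z_i^1(t_0)],
$$

and define $v_{t,i}$ in the same way from $Z_i^2$. Both functions are centered, and their sum is $g_{t,i}-\mathbb Eg_{t,i}(X_i)$. Moreover, $u_{t_0,i}=0$ and

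$$
\sum_i\mathbb E(u_{s,i}-u_{t,i})^2\le d_2(s,t)^2,\qquad |u_{s,i}-u_{t,i}|\le2d_\infty(s,t),\qquad \max_t\sum_i\mathbb E|v_{t,i}|\le LM.
$$

Lemmas 1.9 and 1.4(a) give

$$
\mathbb E\max_t\Big|\sum_iu_{t,i}(X_i)\Big|\le LM. \tag{2.7}
$$

The same holds for $X^*$, which is also RR₂. By symmetrization, the centered process $\sum_i(u_{t,i}+v_{t,i})(X_i^*)$ has expected maximal modulus at most $4M$. Hence $\mathbb E\max_t|\sum_iv_{t,i}(X_i^*)|\le LM$.

Symmetrization, contraction and desymmetrization for independent variables [22, Theorem 4.12 and Lemma 6.3] now yield

$$
\mathbb E\max_t\sum_i|v_{t,i}(X_i^*)|\le\max_t\sum_i\mathbb E|v_{t,i}|+8\,\mathbb E\max_t\Big|\sum_iv_{t,i}(X_i^*)\Big|\le LM.
$$

By Lemma 1.8 and Markov's inequality,

$$
P\Big(\max_t\sum_i|v_{t,i}(X_i)|>s\Big)\le\frac{LM}s.
$$

Together with (2.7), this proves (2.6).

*Step 2.* We upgrade (2.6) to

$$
\mathbb E\max_t(Y_t+b_t)\le\mathbb E\max_t(CY_t^*+b_t)\qquad\text{for all real }b_t. \tag{2.8}
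$$

The device is a tensorization of the kind used by van Handel [23], following J. Liu, for subgaussian vectors.

Let $\tau=\tau(X)$ maximize $Y_t+b_t$, and let $t_0$ maximize $b_t$. Take $N$ independent copies of $X$, with associated quantities $Y^{(k)}$ and $\tau_k$. Their union is RR₂. For $\eta>0$, consider the index set

$$
T_N=\Big\{(t_1,\dots,t_N)\in T^N:\sum_kb_{t_k}\ge N(\mathbb Eb_\tau-\eta)\Big\},
$$

which contains $(t_0,\dots,t_0)$, and the process $\sum_kY^{(k)}_{t_k}$ on it. By the definition of $T_N$, the corresponding quantity $M_N$ satisfies

$$
CM_N\le N\,\mathbb E\max_t(CY_t^*+b_t)-N(\mathbb Eb_\tau-\eta). \tag{2.9}
$$

By the law of large numbers, with probability tending to 1,

$$
(\tau_1,\dots,\tau_N)\in T_N,\qquad \sum_k\big(Y^{(k)}_{\tau_k}-Y^{(k)}_{t_0}\big)\ge N(\mathbb EY_\tau-\eta).
$$

So (2.6) forces $N(\mathbb EY_\tau-\eta)\le CM_N$ for large $N$. Combine this with (2.9) and let $\eta\to0$ to obtain (2.8).

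*Step 3.* For general $X$, approximate each $g_{t,i}$ in $L^1$ by a step function with finitely many steps. These step functions depend only on nondecreasing finite-valued discretizations of the coordinates, which are RR₂. Thus (2.8) holds for all integrable $g_{t,i}$.

This is (2.1) when $\Phi$ is the maximum of finitely many continuous affine functions. Every continuous convex function on a separable Banach space is a countable supremum of such functions, so monotone convergence proves (2.1).

For (2.2), apply (2.1) to the $\bar g_i$ and condition on the signs. Let $\Sigma_\pm$ be the sum of $\bar g_i(X_i^*)$ over the indices with $\varepsilon_i=\pm1$. Since $\Phi$ is even and convex,

$$
\mathbb E\Phi(C(\Sigma_+-\Sigma_-))\le\tfrac12\mathbb E\Phi(2C\Sigma_+)+\tfrac12\mathbb E\Phi(2C\Sigma_-)\le\mathbb E\Phi(2C(\Sigma_++\Sigma_-)).
$$

The last step is Jensen's inequality for the independent centered sums $\Sigma_\pm$. □

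*Proof of Theorem 2.2.* Apply (2.2) to finitely many pairs $(n,g)$, using $\Phi(y)=(\|y\|_\infty/(2C)-c)_+$. Monotone convergence gives

$$
\mathbb E\sup_{n\ge m}\Big(\frac{R_n}{2C}-c\Big)_+\le\mathbb E\sup_{n\ge m}(R_n^*-c)_+.
$$

The right side tends to zero as $m\to\infty$ by dominated convergence. The conclusion follows. □

*Proof of Theorem 2.3.* By truncation, we may assume that the $h_i$ are bounded and bounded away from zero. Let $Q$ have density proportional to $\prod_ih_i(X_i)$ with respect to $P$. Let $r_i$ be the density of the $i$th marginal of $Q$ with respect to that of $P$, and put $\mathcal H=\mathbb E_Q\ln(dQ/dP)$.

For bounded real $g_i$, (2.1) gives

$$
\ln\mathbb E\exp\sum_i\bar g_i(X_i)\le\sum_i\mathbb E[\cosh(Cg_i)-1].
$$

The variational inequality for relative entropy therefore yields

$$
\mathcal H\ge\sum_i\mathbb E\big[(r_i-1)g_i-\cosh(Cg_i)+1\big].
$$

Choose $g_i=C^{-1}\operatorname{arsinh}((r_i-1)/C)$. The integrand becomes $\varphi((r_i-1)/C)$, where $\varphi(u)=u\operatorname{arsinh}u-\sqrt{1+u^2}+1$. The ratio

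$$
\frac{\varphi((r-1)/C)}{r\ln r-r+1}
$$

is positive and continuous on $[0,\infty)\setminus\{1\}$. Its limits at $1$ and $\infty$ are $C^{-2}$ and $C^{-1}$. It therefore has a universal lower bound $1/p>0$, and $\mathcal H\ge p^{-1}\sum_i\mathbb E[r_i\ln r_i]$. Using the variational inequality once more,

$$
\ln\mathbb E\prod_ih_i=\sum_i\mathbb E[r_i\ln h_i]-\mathcal H\le\frac1p\sum_i\mathbb E\big[r_i\ln h_i^p-r_i\ln r_i\big]\le\frac1p\sum_i\ln\mathbb Eh_i^p.\qquad\square
$$

*Proof of Theorem 2.4.* The variables $U_i=F(X_i)$ are uniform and RR₂. For an open interval $I$, put

$$
D_N(I)=\max_{k\le N}\sup_{J\subset I}\Big|\sum_{i\le k}\big(\mathbf 1_J(U_i)-P(U_1\in J)\big)\Big|,
$$

where $J$ ranges over intervals. Rational endpoints suffice, so (2.1) gives

$$
\mathbb Ee^{\lambda D_N(I)}\le\mathbb E\exp\Big(C\lambda\max_{k\le N}\sup_{J\subset I}\Big|\sum_{i\le k}\varepsilon_i\mathbf 1_J(U_i^*)\Big|\Big)\qquad(\lambda>0).
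$$

Condition on the $U_i^*$, and let $\nu$ of them lie in $I$. Lévy's inequality removes the maximum over $k$ at the cost of a factor 2 outside the expectation. The supremum over $J$ is then at most twice the maximal modulus of a simple random walk of length $\nu$. A second use of Lévy's inequality bounds the conditional expectation by $8e^{2C^2\lambda^2\nu}$. Since $\nu$ is binomial,

$$
\mathbb Ee^{\lambda D_N(I)}\le8\exp(4C^2\lambda^2N|I|)\qquad(2C^2\lambda^2\le1). \tag{2.10}
$$

Let $\ell_n=\ln\ln n$ in (a) and $\ell_n=\ln n$ in (b). Take $N=2^r$, $|I|=10m_N/N$ and $\lambda=(\ell_N/m_N)^{1/2}$. For large $r$, (2.10) gives

$$
P\big(D_N(I)>(40C^2+3)\sqrt{m_N\ell_N}\big)\le8e^{-3\ell_N}.
$$

In (a), center $I$ at $u=F(x)$. In (b), use the $N+1$ centers $j/N$. In both cases the resulting probabilities are summable in $r$.

Let $\Delta_n$ be the largest difference between the count among $U_1,\dots,U_n$ and its mean, over subintervals of $[u-2m_n/n,u+2m_n/n]$. For $N/2<n\le N$, this window lies in one of the chosen intervals. The Borel–Cantelli lemma and $m_N=O(m_n)$ give

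$$
\Delta_n=O(\sqrt{m_n\ell_n})=o(m_n)\quad\text{a.s.},
$$

uniformly over $x\in\mathcal K$ in (b).

Thus, for large $n$, both $a_n=X_{(k-m_n+1)}$ and $b_n=X_{(k+m_n)}$ in (1.1) exist. Counting observations in $[u-s,u]$ and $(u,u+s]$ shows that

$$
|n(u-F(a_n))-m_n|\le\Delta_n,\qquad |n(F(b_n)-u)-m_n|\le\Delta_n.
$$

Consequently,

$$
f_n(x)=\Big(1+O\big(\sqrt{\ell_n/m_n}\big)\Big)\frac{F(b_n)-F(a_n)}{b_n-a_n}.
$$

Here $a_n\le x<b_n$, and $b_n-a_n=O(m_n/n)$ because $F'(x)>0$. The last quotient therefore tends to $f(x)$. Under the Lipschitz condition it equals $f(x)+O(m_n/n)$. All these bounds are uniform in case (b). □

*Proof of Theorem 2.5.* Let $\sigma\in\{-1,1\}^n$ have the law

$$
P(\sigma=s)=2^{-n}\Big(1+\frac1{2n}\sum_is_i\Big).
$$

For $\delta,\eta\in(0,1)$, choose an independent random set $Z\subset\{1,\dots,n\}$, giving weight 1 to $\emptyset$ and weight $\eta\delta^{|S|}$ to each nonempty $S$. Put $X_i=0$ for $i\in Z$ and $X_i=\sigma_i$ otherwise. This vector is exchangeable.

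Let $U$ be a nonempty proper increasing subset of $\{-1,0,1\}^I$. Let $\alpha_U$ and $\beta_U$ be the averages of $\mathbf 1_U(s)$ and $\mathbf 1_U(s)\sum_{i\in I}s_i$ over $\{-1,1\}^I$. On that cube, $\mathbf 1_U$ is increasing and nonconstant, so $\beta_U>0$.

Given any values of $X_J$, the probability that $Z$ has an element outside $J$ is at most $2^n\delta$. Hence, for $J$ disjoint from $I$ and any nonempty proper increasing $U'\subset\{-1,0,1\}^J$,

$$
P(X_I\in U\mid X_J=x_J)=\alpha_U+\frac{\beta_U}{2n+\sum_{j\in J}x_j}+O(\delta),
$$

$$
\operatorname{Cov}\big(\mathbf 1_U(X_I),\mathbf 1_{U'}(X_J)\big)=-\frac{\beta_U\beta_{U'}}{4n^2}+O(\delta),
$$

with constants depending only on $n$. The first main term is strictly decreasing in every $x_j$, and the second is strictly negative. Only finitely many inequalities are involved. We can therefore fix $\delta$ so small that $X$ is NRD and NA for every $\eta$.

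As $\eta\to0$, both $P(X_i=0)$ and $P(X_1=\dots=X_n=0)$ have exact order $\eta$. With $h_i=\mathbf 1_{\{0\}}$ and $p=K$, the two sides of (2.3) have orders $\eta$ and $\eta^{n/K}$. Thus (2.3) fails for small $\eta$.

Finally, take $g_i=\mathbf 1_{\{0\}}$, $C=K$ and $\Phi(s)=(s-K)_+$. Since $K<n$, the left side of (2.1) is at least a positive multiple of $\eta$ for small $\eta$. The integrand on the right vanishes unless at least two of the $X_i^*$ are zero, so the right side is $O(\eta^2)$. Thus (2.1) fails too. □
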